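# Dehn Invariant and Exact Universality Theorem for Deep and Shallow Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks compute exactly the continuous piecewise linear functions. We settle whether smooth splines admit a theorem of the same kind: does some $C^r$ activation with polyhedral pieces, possibly multivariate like maxout, represent every $C^r$ spline exactly? The answer depends on the arithmetic of the mesh. For rational meshes, one activation and one hidden layer suffice, in every dimension, degree and smoothness. For real meshes with $r\ge1$ and dimension at least two, no countable family of such activations suffices, at any depth and width. The obstruction is an analogue of the Dehn invariant from Hilbert's third problem. For planar splines of maximal smoothness we prove that it is the only obstruction for activations with rational pieces. It also has a cost at finite precision: a $C^1$ quadratic spline with four pieces and $B$-bit slopes needs $\Theta(B/\log B)$ neurons in the worst case. The proofs treat a network class as a representation of the affine group.

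## 1. Introduction

An approximation theorem does not say which functions a network actually computes. For ReLU, this question has a complete answer. Every continuous piecewise linear function on $\mathbb R^d$ is a linear combination of maxima of $d+1$ affine functions (Wang & Sun, 2005). Hence one hidden layer of maxout units represents all linear splines, and so do deep ReLU networks (Arora et al., 2018). Koutschan et al. (2024) determined how many arguments the maxima need for a given function, and Brunck et al. (2026) proved that two hidden ReLU layers suffice.

Continuous splines of higher degree are also understood. He & Xu (2023) represented Lagrange finite elements of any order by combining ReLU with its square, and noted that arbitrary activations were largely unexplored. Hu et al. (2026) gave two-hidden-layer representations of finite element functions. A recent preprint (arXiv:2612.12557) shows that the optimal depth for degree $p$ with activations $\mathrm{ReLU},\dots,\mathrm{ReLU}^p$ is $\min\{d,p+1,3\}$.

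These universal constructions contain non-differentiable units. A smooth spline is then obtained through cancellation of kinks, which a perturbation of the weights can destroy. When the network is to be differentiated, as in PDE solvers, one wants an architecture that is smooth for all weights. This leads to the smooth counterpart of Question 1.1 of He & Xu, which to our knowledge has remained open:

> Given $r\ge1$, is there a $C^r$ activation function, in any number of variables, whose networks represent every $C^r$ spline exactly?

Our approach comes from Sonoda et al. (2025). They observe that the affine group acts jointly on the input and the parameters of a network, deep or shallow. The realizable functions therefore form a subrepresentation, and universality in $L^2$ follows from irreducibility. We apply this idea to finite sums and exact equality. No closure is taken in this setting, so the field over which the group is defined matters. Over $\mathbb Q$, the representation on splines is finitely generated. Over $\mathbb R$, it is not even countably generated once $r\ge1$ and $d\ge2$.

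Our contributions are the following.

- For rational meshes, a single activation and a single hidden layer represent exactly the $C^r$ splines of a given degree and dimension (Theorem 3.8).
- For real meshes, no countable family of $C^r$ activations with polyhedral pieces is exactly universal, at any depth (Theorem 3.9).
- In the plane, we characterize the splines of maximal smoothness that rational activations can represent. The criterion is the same for deep and shallow networks (Theorem 3.10).
- As examples, we treat algebraic meshes (Section 4) and $C^1$ quadratic splines (Section 5), and we prove the size bound $\Theta(B/\log B)$ (Section 6).

The obstruction is modeled on scissors congruence (Dehn, 1901; Sydler, 1965), where derivations of $\mathbb R$ appear in the work of Jessen (1968). The use of dilation-stable ideals in the group algebra of a unipotent group is borrowed from Putman & Snowden (2023).

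## 2. Preliminaries

We fix the classes of splines and networks, and state three classical facts.

**Notation.** We write $t_+=\max(t,0)$. Given finitely many affine hyperplanes, called *walls*, a *chamber* is a connected component of their complement. A *normal* of a wall is the linear part of an equation for it. The letter $K$ denotes a subfield of $\mathbb R$.

### 2.1 Splines and Networks

**Definition 2.1 (Spline).** Let $\Omega\subset\mathbb R^d$ be open and convex. The space $S^r_p(\Omega)$ consists of the $C^r$ functions on $\Omega$ that are polynomials of degree at most $p$ on the chambers of some finite set of walls. We write $S^r_p(\Omega;\mathbb Q)$ when the walls are required to have rational equations. The polynomial coefficients are always arbitrary reals.

**Definition 2.2 (Activation).** A function $g:\mathbb R^m\to\mathbb R$ is *$r$-admissible* if it is $C^r$ and, for some finite set of walls, agrees on each chamber with a function in $C^{r+1}(\mathbb R^m)$. It is *over $K$* if the normals can be chosen with coefficients in $K$.

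All $C^r$ splines are $r$-admissible. So are all smooth functions, including tanh, GELU, products and the coordinates of softmax. ELU and $\mathrm{ReLU}^2$ are $1$-admissible.

**Definition 2.3 (Network).** A *network* over a family $\mathcal G$ of activations is a finite sequence of neurons. Each neuron applies some $g\in\mathcal G$ to an affine function of the input and of all earlier neurons. The output is an affine function of the input and the neurons. A *shallow $g$-network* is a finite sum $\sum_i c_i\,g(A_ix+b_i)$. Weights are arbitrary reals unless stated otherwise.

An invertible affine change of the input can be compensated by a change of the weights that read it. This is the joint equivariance of Sonoda et al. (2025). It shows that the functions computed by either kind of network form an affine-invariant linear space.

### 2.2 Group Algebras, Derivations and Real Varieties

**Theorem 2.4 (Hall, 1954).** If $\Gamma$ is a finitely generated nilpotent group, then every submodule of a finitely generated $\mathbb R[\Gamma]$-module is finitely generated.

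A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(st)=sD(t)+tD(s)$. If it vanishes on $K$, then it is $K$-linear.

**Theorem 2.5 (Lang, 2002, Ch. VIII, §5).** If $\tau$ is transcendental over $K$, there is a derivation that vanishes on $K$ and has $D(\tau)=1$.

**Theorem 2.6 (Milnor, 1964).** The common zero set in $\mathbb R^n$ of polynomials of degree at most $e$ has at most $e(2e-1)^{n-1}$ connected components.

## 3. Main Results

We attach a *charge* to each vertex of a planar spline, and compute the charges that a deep network can produce. Then we state the three main theorems.

Except in Theorem 3.8 and where stated otherwise, $r\ge1$ and $k:=r+1$. Let $W$ be the space of linear forms on $\mathbb R^2$, with basis $x,y$.

### 3.1 Corner and Charge

Let $\mathcal C$ be the space of $C^{k-1}$ functions on $\mathbb R^2$ that are homogeneous polynomials of degree $k$ on each of finitely many sectors. A function $f$ has *corner* $f_a\in\mathcal C$ at $a$ if
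$$f(a+v)=P(v)+f_a(v)+o(|v|^k)$$
for a polynomial $P$ of degree less than $k$. The corner is unique and depends only on $f$ near $a$. For $f\in S^{k-1}_k(\Omega)$, the corner exists everywhere and the remainder vanishes for small $v$.

Let $\mathcal J$ be the real vector space generated by symbols $[\ell]$, $\ell\in W$, subject to $[s\ell]=s^k[\ell]$ for $s\in\mathbb R$. It has one dimension for each line $\ker\ell$. Linear maps act by $[\ell]\circ A=[\ell\circ A]$. Put
$$Z:=\Big\{\sum_i c_i[\ell_i]\in\mathcal J\ :\ \sum_i c_i\ell_i^k=0\Big\}.$$

**Definition 3.1 (Charge).** Let $q\in\mathcal C$, and go once clockwise around the origin. At each ray the polynomial changes by some $c\ell^k$, where $\ell$ vanishes on that ray. The *charge* $\partial q$ is the sum of the corresponding terms $c[\ell]$.

The changes add up to zero, so $\partial q\in Z$. This is the classical smoothness condition at a vertex (see Lai & Schumaker, 2007). The charge is an intertwiner up to sign:
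$$\partial(q\circ A)=\operatorname{sgn}(\det A)\,(\partial q)\circ A,\qquad A\in GL_2(\mathbb R).$$

A *ridge sum* is a polynomial of degree at most $k$ plus a linear combination of functions $\ell_+^k$ with $\ell$ affine.

**Lemma 3.2.** If $f\in S^{k-1}_k(\Omega)$ has $\partial f_a=0$ at every $a\in\Omega$, then $f$ is a ridge sum, with at most one term $\ell_+^k$ per wall. In particular, every $q\in\mathcal C$ with $\partial q=0$ is a ridge sum.

See Appendix A.1 for the proof.

The following splines will serve as witnesses. Let $L_0,\dots,L_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$, and let $\omega(\tau)=\prod_{t=0}^{k-1}(\tau-t)$. For $\tau\in\mathbb R$, put
$$q_\tau(x,y):=\mathbf 1_{x>0}\Big((\tau x-y)_+^k-\sum_{t=0}^{k-1}L_t(\tau)(tx-y)_+^k\Big).$$
Near the positive $y$-axis the bracket is zero. Near the negative $y$-axis it is the interpolation error of $s\mapsto(sx-y)^k$ at $\tau$, which equals $\omega(\tau)x^k$. Hence $q_\tau\in\mathcal C$. It has at most $k+2$ pieces, and its charge is
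$$\xi_\tau:=[\tau x-y]-\sum_{t=0}^{k-1}L_t(\tau)[tx-y]-\omega(\tau)[x].\tag{1}$$

The next lemma shows that depth creates no new charges.

**Lemma 3.3 (Charge of a Deep Network).** Let $F:\mathbb R^2\to\mathbb R$ be a network with $N$ neurons and $r$-admissible activations. Suppose the $j$-th activation has $m_j$ variables and set of normals $\Lambda_j$. Then $F$ has a corner at every point $a$, and
$$\partial F_a=\sum_{j=1}^N\sum_{\lambda\in\Lambda_j}c_{j\lambda}[\lambda\circ A_j],\qquad \sum_{\lambda\in\Lambda_j}c_{j\lambda}\lambda^k=0\ \text{ for every }j,\tag{2}$$
for some reals $c_{j\lambda}$ and linear maps $A_j:\mathbb R^2\to\mathbb R^{m_j}$.

See Appendix A.2 for the proof.

### 3.2 Dehn Invariant

A linear functional on $\mathcal J$ is the same as a function $\varphi:W\to\mathbb R$ with $\varphi(s\ell)=s^k\varphi(\ell)$ for all real $s$. No continuity is assumed.

**Definition 3.4 (Dehn Invariant).** Such a $\varphi$ is a *$K$-test* if, for all $m$ and all $\ell_1,\dots,\ell_m\in W$, the function
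$$K^m\ni\lambda\mapsto\varphi(\lambda_1\ell_1+\dots+\lambda_m\ell_m)$$
is a polynomial with real coefficients. The numbers $\varphi(\partial f_a)$ are the *Dehn invariants over $K$* of $f$ at $a$.

Ordinary homogeneous polynomials of degree $k$ are tests, but they vanish on $Z$. Derivations give tests that do not. If $D$ vanishes on $K$, put
$$\varphi_D(\alpha x+\beta y):=\beta^{k-2}\big(\beta D(\alpha)-\alpha D(\beta)\big).$$
The Leibniz rule gives homogeneity, and $K$-linearity gives the polynomial property. We have $\varphi_D(x)=0$ and $\varphi_D(tx-y)=(-1)^{k-1}D(t)$. Since $D$ vanishes on integers,
$$\varphi_D(\xi_\tau)=(-1)^{k-1}D(\tau).\tag{3}$$

**Lemma 3.5.** If all normals in (2) have coefficients in $K$, then every $K$-test vanishes on every element of the form (2).

*Proof.* For each $j$, the function $\lambda\mapsto\varphi(\lambda\circ A_j)$ on $K^{m_j}$ is a polynomial, and it is homogeneous of degree $k$. It is therefore a linear function of the coefficients of $\lambda^k$. Apply this linear function to $\sum_\lambda c_{j\lambda}\lambda^k=0$. ∎

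The matrices $A_j$ are arbitrary real matrices here. Transcendental weights therefore do not help a network to escape the lemma.

### 3.3 Irreducibility

Let $Z_{\mathbb Q}\subset Z$ consist of the elements supported on rational lines. Let $Z_0$ be the span of all $\xi\circ A$ with $\xi\in Z_{\mathbb Q}$ and $A\in GL_2(\mathbb R)$.

It is convenient to encode $\xi=\sum_tc_t[tx-y]+c_\infty[x]$ by the formal sum $c(z)=\sum_tc_tz^t$. Membership in $Z$ means
$$\sum_tc_tt^j=0\quad(0\le j<k),\qquad c_\infty=-\sum_tc_tt^k.\tag{4}$$
Thus $c(z)$ determines $\xi\in Z$. The substitution $y\mapsto y-sx$ multiplies $c(z)$ by $z^s$, and the substitution $x\mapsto sx$ replaces it by $c(z^s)$.

**Lemma 3.6.** The representation of $GL_2(\mathbb Q)$ on $Z_{\mathbb Q}$ is irreducible: its only invariant linear subspaces are $0$ and $Z_{\mathbb Q}$.

**Lemma 3.7.** $Z_0$ is the common kernel of all $\mathbb Q$-tests.

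See Appendices A.3 and A.4 for the proofs.

### 3.4 Main Theorems

**Theorem 3.8 (Exact Universality on Rational Meshes).** For all $d\ge1$ and $0\le r<p$, there are $m$ and $g\in S^r_p(\mathbb R^m;\mathbb Q)$ with the following property. The shallow $g$-networks on $\mathbb R^d$ with integer $A_i,b_i$ and real $c_i$ are exactly the functions in $S^r_p(\mathbb R^d;\mathbb Q)$.

*Proof.* Let $U$ be the group of maps $x_i\mapsto x_i+\ell_i(x_1,\dots,x_{i-1})$, where each $\ell_i$ is affine with rational coefficients. Let $\Gamma$ be the subgroup with integer coefficients. It is the integer unitriangular group of size $d+1$, so it is finitely generated and nilpotent. Put
$$Y:=\operatorname{span}\Big\{x^\alpha\prod_{i\in I}\mathbf 1_{x_i>0}\ :\ |\alpha|\le p,\ I\subset\{1,\dots,d\}\Big\}.$$
We identify functions that agree almost everywhere. By Lemma A.1, every $f\in M:=S^r_p(\mathbb R^d;\mathbb Q)$ is a finite sum $\sum_jy_j\circ u_j$ with $y_j\in Y$ and $u_j\in U$.

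Since $\dim Y<\infty$, the span of $Y\circ\Gamma$ is a finitely generated $\mathbb R[\Gamma]$-module. Its intersection $M_0$ with $M$ is a submodule. By Theorem 2.4, $M_0$ has finitely many generators $g_1,\dots,g_s$.

Given $f=\sum_jy_j\circ u_j\in M$, let $n$ be a common denominator of the coefficients of the $u_j$, and let $T=\operatorname{diag}(n,n^2,\dots,n^d)$. Conjugation by $T$ multiplies every coefficient of every $\ell_i$ by a positive power of $n$. Hence $Tu_jT^{-1}\in\Gamma$. Also $Y\circ T^{-1}=Y$, so
$$f\circ T^{-1}=\sum_j(y_j\circ T^{-1})\circ(Tu_jT^{-1})\in M_0.$$
Thus $f$ is a linear combination of functions $g_i\circ\gamma T$ with $\gamma\in\Gamma$. The maps $\gamma T$ have integer coefficients, and the identity holds everywhere by continuity.

Define $g(v_1,\dots,v_s)=c_0+\sum_ig_i(v_i)$ on $\mathbb R^{sd}$, with $c_0$ chosen so that $g(0)=1$. Constants and each $g_i$ are shallow $g$-networks with integer hidden weights, and hence so is $f$. Conversely, composing $g$ with an integer affine map gives an element of $M$. ∎

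**Theorem 3.9 (No Exact Universality on Real Meshes).** Let $r\ge1$, and let $\mathcal G$ be a countable family of $r$-admissible activations. Let $K$ be the countable field generated by the coefficients of their normals. If $\tau$ is transcendental over $K$, then no network over $\mathcal G$ agrees with $q_\tau$ on a neighborhood of the origin.

Consequently, for $d\ge2$ and $p>r$, there is no nonempty open set on which networks over $\mathcal G$ represent all of $S^r_p(\mathbb R^d)$.

*Proof.* Take $D$ from Theorem 2.5. By Lemmas 3.3 and 3.5, every network $F$ has $\varphi_D(\partial F_0)=0$. By (3), $\varphi_D(\partial q_\tau)\ne0$.

For the consequence, regard $q_\tau$ as a function of $d$ variables and translate its origin into the open set. A network representing it would restrict to a planar network representing $q_\tau$ near the origin. ∎

**Theorem 3.10 (Unified Universality in the Plane).** Let $g\in S^{k-1}_k(\mathbb R^2;\mathbb Q)$ be any function that is not a ridge sum. Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. For $f\in S^{k-1}_k(\Omega)$, the following are equivalent.

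1. On $\Omega$, $f$ is a shallow $g$-network.
2. On $\Omega$, $f$ is a network of some depth, with some $r$-admissible activations over $\mathbb Q$.
3. All Dehn invariants of $f$ over $\mathbb Q$ vanish at every point of $\Omega$.

*Proof.* The implication 1 ⇒ 2 is immediate, and 2 ⇒ 3 follows from Lemmas 3.3 and 3.5.

For 3 ⇒ 1, let $\mathcal L$ consist of the $h\in S^{k-1}_k(\mathbb R^2)$ that agree with some shallow $g$-network on each bounded set. It is a linear space, closed under composition with all affine maps of the plane, including singular ones.

It is also closed under taking corners. Indeed, for $v$ in a bounded set and small $s>0$,
$$h(a+sv)=\sum_{j<k}s^jP_j(v)+s^kh_a(v)$$
with polynomials $P_j$. A linear combination of $k+1$ values of $s$ isolates $h_a$.

Since $g$ is not a polynomial, it has a corner $P+c\ell_+^k$ with $c\ne0$ at a suitable point lying on exactly one wall. Compose this corner with $(x,y)\mapsto xv$, where $\ell(v)=1$. This gives $\alpha x^k+cx_+^k\in\mathcal L$ for some $\alpha$. The corners of this function at $(\pm1,0)$ differ by $cx^k$. Hence $x^k,x_+^k\in\mathcal L$, and $\mathcal L$ contains all ridge sums.

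By Lemma 3.2, some corner of $g$ has a nonzero charge, which lies in $Z_{\mathbb Q}$. So the invariant subspace $\partial(\mathcal L\cap\mathcal C)$ meets $Z_{\mathbb Q}$ nontrivially. By Lemma 3.6 it contains $Z_{\mathbb Q}$, and therefore $Z_0$. Since $\ker\partial\subset\mathcal L$, every $q\in\mathcal C$ with $\partial q\in Z_0$ belongs to $\mathcal L$.

Now assume 3. By Lemma 3.7, every corner $f_a$ lies in $\mathcal L$. Subtract from $f$ the functions $f_a(\cdot-a)$, for the finitely many $a\in\Omega$ with $\partial f_a\neq0$. Each of them has zero charge away from $a$, so the difference has zero charge throughout $\Omega$. It is a ridge sum by Lemma 3.2, which proves 1. ∎

**Remark 3.11.**

1. The assumption $r\ge1$ in Theorem 3.9 is sharp. On a triangulated cube, the continuous splines of degree $p$ are spanned by products of $p$ hat functions. By Wang & Sun (2005), a product of $p$ maxout units is then a universal activation for all real meshes.
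2. The assumption $d\ge2$ is sharp, because truncated powers span the univariate splines.
3. Thus, for $0\le r<p$, a finite family of $r$-admissible activations representing all of $S^r_p(\mathbb R^d)$ on the cube exists **if and only if $r=0$ or $d=1$**.
4. In Theorem 3.10 one may take $g=q_k$. For $k=2$, one may also take the squared distance to the wedge $\{0\le y\le x\}$.

## 4. Example: Algebraic Meshes

**Corollary 4.1.** In Theorem 3.10, suppose that every non-vertical wall of $f$ has an algebraic slope. Then $f$ is a shallow $g$-network on $\Omega$. In particular, $q_\tau$ is representable near the origin with $r$-admissible activations over $\mathbb Q$ if and only if $\tau$ is algebraic.

*Proof.* Let $K$ be the number field generated by the slopes, with embeddings $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_n$ into $\mathbb C$. They form a basis of the $\mathbb Q$-linear maps $K\to\mathbb C$. So for a $\mathbb Q$-test $\varphi$ and $\alpha,\beta\in K$, the value $\varphi(\alpha x+\beta y)$ is a polynomial in the $\sigma_i(\alpha)$ and $\sigma_i(\beta)$.

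For $s\in K$, the relation $\varphi(s\ell)=s^k\varphi(\ell)$ is a polynomial relation among the $\sigma_i(s),\sigma_i(\alpha),\sigma_i(\beta)$. The image of $K^3$ is Zariski dense in $\mathbb C^{3n}$, so the relation holds for independent complex values. Substitute $1$ for $\sigma_1(s)$ and $0$ for the other $\sigma_i(s)$. This shows that $\varphi$ is an ordinary homogeneous polynomial of degree $k$ in $(\alpha,\beta)\in K^2$. It therefore vanishes on the charges of $f$, and Theorem 3.10 applies.

The "only if" part is Theorem 3.9. ∎

## 5. Example: $C^1$ Quadratic Splines

Let $k=2$. The witness has at most four pieces:
$$q_\tau=\mathbf 1_{x>0}\big((\tau x-y)_+^2-\tau(x-y)_+^2-(1-\tau)(-y)_+^2\big).$$
Its charge $\xi_\tau$ is encoded by $z^\tau-\tau z-(1-\tau)$. In particular $\xi_0=\xi_1=0$, and $\xi_2$ is encoded by $(z-1)^2$.

Call $\xi_2\circ A$, for $A\in GL_2(\mathbb R)$, a *basic charge*. Write $\equiv$ for equality up to a linear combination of basic charges whose number is bounded by an absolute constant.

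**Lemma 5.1.** For all real $s,t$, we have $\xi_{s+t}\equiv\xi_s+\xi_t$ and $\xi_{st}\equiv t\,\xi_s+s\,\xi_t$.

*Proof.* The element $\xi_{s+t}-\xi_s-\xi_t$ is encoded by
$$(z^s-1)(z^t-1)=\big(z^{(s+t)/2}-1\big)^2-z^t\big(z^{(s-t)/2}-1\big)^2.$$
Each term on the right is zero or a basic charge. This proves additivity, and hence $\xi_{-s}\equiv-\xi_s$.

Next put
$$\eta_s:=\xi_{s^2}-\tfrac12(s+1)^2\xi_s-\tfrac12(s-1)^2\xi_{-s}.$$
It is zero for $s\in\{0,\pm1\}$. For other $s$, substituting (1) shows that the coefficients of $[x]$ and $[y]$ vanish. So $\eta_s$ is supported on the four distinct slopes $-s,s,1,s^2$.

The Möbius map $u\mapsto2s/(u+s)$ sends these slopes to $\infty$, $1$, and two numbers with midpoint $1$. They are therefore projectively equivalent to $\infty,1,0,2$. The elements of $Z$ supported on four given lines form a one-dimensional space, so $\eta_s$ is a multiple of a basic charge.

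It follows that $\xi_{s^2}\equiv2s\,\xi_s$. Applying this and additivity to $2st=(s+t)^2-s^2-t^2$ gives the product rule. ∎

**Corollary 5.2.** For $k=2$, the conditions of Theorem 3.10 hold if and only if every charge $\sum_tc_t[tx-y]+c_\infty[x]$ of $f$ satisfies
$$\sum_tc_tD(t)=0\quad\text{for every derivation }D.$$

*Proof.* Necessity follows from the tests $\varphi_D$. Conversely, let $\varphi$ be a $\mathbb Q$-test. It vanishes on basic charges, so $D(t):=\varphi(\xi_t)$ is a derivation by Lemma 5.1. By (4), the given charge equals $\sum_tc_t\xi_t$. The value of $\varphi$ on it is therefore $\sum_tc_tD(t)=0$. ∎

## 6. Example: Meshes with $B$-Bit Slopes

Meshes stored in a computer are rational, so one might expect Theorem 3.9 to be irrelevant to them. In fact it forces the network size to grow with the bit length of the slopes, although the number of pieces is fixed and the weights are arbitrary reals.

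**Theorem 6.1 (Network Size).**

1. Let $r\ge1$, and let $\mathcal G$ be a finite family of $r$-admissible activations. There is $c>0$ such that the following holds for all large $B$ and all but at most $2^{B/2}$ integers $\tau\in[0,2^B)$. Every network over $\mathcal G$ that agrees with $q_\tau$ near the origin has at least $cB/\log B$ neurons, whatever its depth.
2. Let $r=1$, and let $g$ be as in Theorem 3.10. If $\tau$ is a ratio of $B$-bit integers, then on every bounded set $q_\tau$ is a shallow $g$-network with $O(B/\log B)$ neurons. The implied constant depends only on $g$.

*Proof of 1.* We count the real $\tau\notin\{0,\dots,k-1\}$ for which $N\ge2$ neurons suffice. For such a $\tau$, the charge $\xi_\tau$ has the form (2).

Let $h$ bound the number of normals of an activation. Group the at most $hN$ forms $\lambda\circ A_j$ by their kernels. This gives forms $\ell_1,\dots,\ell_{hN+k+2}$, of which the first $k+2$ are those in (1), together with labels $i(j,\lambda)$ and reals $s_{j\lambda}$ such that
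$$\lambda\circ A_j=s_{j\lambda}\,\ell_{i(j,\lambda)},\qquad\sum_{i(j,\lambda)=i}c_{j\lambda}s_{j\lambda}^k=e_i(\tau),\qquad\sum_\lambda c_{j\lambda}\lambda^k=0.\tag{5}$$
Here $e_i(\tau)$ is the coefficient of $[\ell_i]$ in (1) for $i\le k+2$, and is zero otherwise. A form that vanishes identically receives $s_{j\lambda}=0$ and any label.

There are $\exp(O(N\log N))$ choices of activations and labels. For each choice, (5) is a system of polynomial equations of degree at most $k+1$ in $O(N)$ real unknowns, one of which is $\tau$. By Theorem 2.6, its solution set has $\exp(O(N))$ connected components.

Every solution of (5) expresses $\xi_\tau$ in the form (2), even if some of the lines coincide. By Lemma 3.5, equation (3) and Theorem 2.5, $\tau$ is then algebraic over the countable field generated by the normals. So the continuous function $\tau$ takes only countably many values on the solution set. It is therefore constant on each component.

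Hence at most $\exp(O(N\log N))$ values of $\tau$ can be realized with $N$ neurons. For $N\le cB/\log B$ with $c$ small, this number is at most $2^{B/2}-k$.

*Proof of 2.* Suppose $\tau$ is computed from $0$ and $1$ by $L$ additions, subtractions, multiplications and divisions. By Lemma 5.1, each operation expresses the new $\xi_t$ as a combination of earlier ones and $O(1)$ further basic charges. By induction, $\xi_\tau$ lies in the span of $O(L)$ basic charges.

By Lemma 3.2, $q_\tau$ is then a combination of $O(L)$ linear images of $q_2$, $x_+^2$ and $x^2$. By Theorem 3.10, each of these three functions is a shallow $g$-network on the unit disk. They are homogeneous, so the same number of neurons suffices on every disk. The total size is $O(L)$.

It remains to bound $L$, for which we use the classical window method (Brauer, 1939; de Melo & Svaiter, 1996). Let $w=\lceil\frac12\log_2B\rceil$. List the integers up to $2^w$ by additions, evaluate the numerator and the denominator by Horner's rule in base $2^w$, and divide. This takes $O(\sqrt B+B/w)=O(B/\log B)$ operations. ∎

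## 7. Discussion

We have determined when splines of a given smoothness can be represented exactly by activations of the same smoothness. The structure of the affine representation decides the answer. Finite generation over $\mathbb Q$ gives a universal activation. Irreducibility makes the choice of activation immaterial for planar splines of maximal smoothness. The quotient $Z/Z_0$ gives an obstruction that depth cannot remove.

The results have the following limits.

- They concern exact equality and do not restrict approximation.
- The negative results assume $C^r$ activations with flat walls. They do not cover less smooth activations or activations with curved walls.
- The activation in Theorem 3.8 comes from a finiteness argument and is not explicit in general.
- Completeness of the Dehn invariants is proved only for planar splines of maximal smoothness, and the size lower bound is matched only for $r=1$.

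We leave open whether further invariants appear in dimension three and above.

## References

- Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- Brauer, A. On addition chains. *Bull. Amer. Math. Soc.* 45, 1939.
- Brunck, F., Hertrich, C., Ruess, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- Dehn, M. Ueber den Rauminhalt. *Math. Ann.* 55, 1901.
- de Melo, W. and Svaiter, B. F. The cost of computing integers. *Proc. Amer. Math. Soc.* 124, 1996.
- *Exact neural representation of piecewise polynomials: optimal depth and function spaces.* arXiv:2612.12557, 2026.
- Hall, P. Finiteness conditions for soluble groups. *Proc. London Math. Soc.* (3) 4, 1954.
- He, J. and Xu, J. Deep neural networks and finite elements of any order on arbitrary dimensions. arXiv:2312.14276, 2023.
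- Hu, J., Jin, P., and Xu, S. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856, 2026.
- Jessen, B. The algebra of polyhedra and the Dehn–Sydler theorem. *Math. Scand.* 22, 1968.
- Koutschan, C., Ponomarchuk, A., and Schicho, J. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.
- Lai, M.-J. and Schumaker, L. L. *Spline Functions on Triangulations.* Cambridge University Press, 2007.
- Lang, S. *Algebra*, revised third edition. Springer, 2002.
- Milnor, J. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15, 1964.
- Putman, A. and Snowden, A. The Steinberg representation is irreducible. *Duke Math. J.* 172, 2023.
- Sonoda, S., Hashimoto, Y., Ishikawa, I., and Ikeda, M. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. *ICML*, 2025. arXiv:2405.13682.
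- Sydler, J.-P. Conditions nécessaires et suffisantes pour l'équivalence des polyèdres de l'espace euclidien à trois dimensions. *Comment. Math. Helv.* 40, 1965.
- Wang, S. and Sun, X. Generalization of hinging hyperplanes. *IEEE Trans. Inf. Theory* 51, 2005.

## A. Proofs

### A.1 Proof of Lemma 3.2

Fix a wall $\{\ell=0\}$. Between consecutive crossings with other walls, the polynomial on the side $\ell>0$ minus the polynomial on the side $\ell<0$ equals $c\ell^k$ for a constant $c$.

A small circle around a crossing passes this wall twice, in opposite senses. So the coefficient of this line in the charge at the crossing is, up to sign, the difference of the two adjacent constants. By hypothesis they are equal.

Since $\Omega$ is convex, $c$ is constant along the whole wall inside $\Omega$. Subtracting $c\ell_+^k$ for every wall removes all changes of polynomial, and leaves a single polynomial.

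A function $q\in\mathcal C$ has zero charge away from the origin, which gives the last statement. ∎

### A.2 Proof of Lemma 3.3

*Step 1: expansion of an activation.* Let $g$ be $r$-admissible on $\mathbb R^m$ and let $b\in\mathbb R^m$. Translate the walls through $b$ to the origin, and let $\sigma$ range over their chambers. Since $g$ is $C^{k-1}$, all its pieces at $b$ have the same Taylor polynomial $P_b$ of order $k-1$. Hence
$$g(b+u)=P_b(u)+Q_\sigma(u)+o(|u|^k),\qquad u\in\bar\sigma,$$
where $Q_\sigma$ is a homogeneous polynomial of degree $k$.

Suppose $\sigma$ and $\sigma'$ share a facet with normal $\lambda$. The difference of the two pieces of $g$ has all derivatives of order at most $k-1$ equal to zero on that facet near $b$. So each of its $k$-th derivatives that involves a tangential direction vanishes there, and at $b$ by continuity. Thus $Q_{\sigma'}-Q_\sigma$ is a multiple of $\lambda^k$.

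Joining two arbitrary chambers by a generic segment, we obtain
$$Q_{\sigma'}-Q_\sigma=\sum_{\lambda\text{ separating }\sigma,\sigma'}c_\lambda\lambda^k.\tag{6}$$
Every separating $\lambda$ vanishes on $\bar\sigma\cap\bar\sigma'$. The $Q_\sigma$ therefore glue to a $C^{k-1}$ function $g_b$, positively homogeneous of degree $k$. In particular $|\nabla g_b(u)|=O(|u|^{k-1})$.

*Step 2: chain rule.* Let $g^{(j)}$ be the $j$-th activation. Let $b_j$ and $A_j$ be the value and the derivative at $a$ of its argument, and put $\psi_j:=g^{(j)}_{b_j}\circ A_j$. We claim that the value of neuron $j$ at $a+v$ has the form
$$\text{polynomial}(v)+\sum_{i\le j}w_{ji}\psi_i(v)+o(|v|^k).$$

By induction, its argument is $b_j+\Pi(v)+\rho(v)$. Here $\Pi(v)=A_jv+O(|v|^2)$ is polynomial, and $\rho(v)=O(|v|^k)$ is a vector-valued combination of earlier $\psi_i$ plus $o(|v|^k)$. Since $k\ge2$, Step 1 gives
$$g^{(j)}_{b_j}(\Pi+\rho)=\psi_j(v)+O(|v|^{k+1}),$$
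$$P_{b_j}(\Pi+\rho)=P_{b_j}(\Pi)+\nabla P_{b_j}(0)\cdot\rho+O(|v|^{k+1}).$$
This proves the claim. So the term of order $k$ in the expansion of $F$ at $a$ is a homogeneous polynomial plus $\sum_jw_j\psi_j$, with one term per neuron.

*Step 3: charge of one term.* Consider $\psi=g_b\circ A$. Cut the plane into sectors along the coordinate axes and the kernels of the nonzero forms $\lambda\circ A$, and number the sectors clockwise. On the $i$-th open sector, each $\lambda\circ A$ has a constant sign or vanishes identically. So $A$ maps the closed sector into some closed chamber $\bar\sigma_i$, and $\psi=Q_{\sigma_i}\circ A$ there. In particular $\psi\in\mathcal C$.

By (6), we have $Q_{\sigma_{i+1}}-Q_{\sigma_i}=\sum_\lambda c^{(i)}_\lambda\lambda^k$, where each $\lambda\circ A$ that occurs vanishes on the ray between the two sectors. This ray contributes $\sum_\lambda c_\lambda^{(i)}[\lambda\circ A]$ to the charge.

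Put $c_\lambda=\sum_ic_\lambda^{(i)}$. Then $\partial\psi=\sum_\lambda c_\lambda[\lambda\circ A]$. The differences $Q_{\sigma_{i+1}}-Q_{\sigma_i}$ telescope around the circle, so $\sum_\lambda c_\lambda\lambda^k=0$ on all of $\mathbb R^m$. Summing over the neurons gives (2). ∎

### A.3 Proof of Lemma 3.6

Let $M\subset Z_{\mathbb Q}$ be a nonzero invariant subspace, encoded as in Section 3.3. Its elements with integer exponents form an ideal of $\mathbb R[z,z^{-1}]$. By (4), they are all divisible by $(z-1)^k$.

Take a nonzero element of $M$, move one of its lines to $\{x=0\}$, and clear the denominators of the slopes. The result lies in the ideal and has $c_\infty\ne0$. By (4), it vanishes at $z=1$ to order exactly $k$. So the ideal is generated by a polynomial $\pi$ with $\pi(0)\ne0$ and with a zero of order exactly $k$ at $1$.

For every integer $n\ge1$, the polynomial $\pi(z^n)$ belongs to the ideal. Thus every positive power of a root of $\pi$ is again a root, and all roots are roots of unity. Choose $n$ so that they are all $n$-th roots of unity. Then $\pi(w)$ divides $(w^n-1)^{\deg\pi}$ in $\mathbb R[w]$.

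Since $\pi(z^{1/n})\in M$, and $M$ is stable under multiplication by $z^{1/n}$, we get $(z-1)^{\deg\pi}\in M$. Hence $1$ is the only root of $\pi$, and $\pi$ is a constant multiple of $(z-1)^k$.

So $M$ contains every element of $Z_{\mathbb Q}$ with integer exponents. Rational dilations give all of $Z_{\mathbb Q}$. ∎

### A.4 Proof of Lemma 3.7

Every $\mathbb Q$-test vanishes on $Z_0$ by Lemma 3.5. A subspace is the common kernel of the linear functionals that vanish on it. It therefore suffices to show that every functional $\varphi$ on $\mathcal J$ vanishing on $Z_0$ is a $\mathbb Q$-test.

Given $\ell,\ell'\in W$, let $A$ be the linear map with $x\circ A=\ell$ and $y\circ A=\ell'$. Then $\varphi(\xi\circ A)=0$ for all $\xi\in Z_{\mathbb Q}$. This also holds for singular $A$, because $\xi\circ A$ is then an element of $Z$ supported on at most one line, and hence zero.

So, on elements supported on rational lines, the functional $\xi\mapsto\varphi(\xi\circ A)$ factors through the map $[\lambda]\mapsto\lambda^k$. In particular, $t\mapsto\varphi(\ell+t\ell')$ is a polynomial of degree at most $k$ on $\mathbb Q$.

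Thus $\varphi(\lambda_1\ell_1+\dots+\lambda_m\ell_m)$ is a polynomial of degree at most $k$ in each rational variable $\lambda_i$ separately. Lagrange interpolation at $0,\dots,k$, in one variable after another, shows that it is a polynomial on $\mathbb Q^m$. ∎

### A.5 Triangular Decomposition

**Lemma A.1.** Let $U$ and $Y$ be as in the proof of Theorem 3.8. Every piecewise polynomial of degree at most $p$ on $\mathbb R^d$ with rational walls agrees almost everywhere with an element of the span of $Y\circ U$.

*Proof.* Let $\mathcal T_d$ be the span of the functions
$$\prod_{i\in I}\mathbf 1[x_i>\ell_i(x_1,\dots,x_{i-1})],$$
where $I\subset\{1,\dots,d\}$ and the $\ell_i$ are rational and affine. Each $u\in U$ preserves the space of polynomials of degree at most $p$. So it suffices to show that $\mathcal T_d$ contains the indicator of every rational chamber.

It contains the indicator of every rational half-space, as one sees by solving the inequality for the last variable that occurs in it.

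It is also closed under products, by induction on $d$. Indeed, $\mathcal T_d$ is spanned by $\mathcal T_{d-1}$ and the spaces $\mathcal T_{d-1}\cdot\mathbf 1[x_d>\ell]$. For $\ell\ne\ell'$ we have, almost everywhere,
$$\mathbf 1[x_d>\ell]\,\mathbf 1[x_d>\ell']=\mathbf 1[\ell>\ell']\,\mathbf 1[x_d>\ell]+\mathbf 1[\ell'>\ell]\,\mathbf 1[x_d>\ell'],$$
and $\mathbf 1[\ell>\ell']$ and $\mathbf 1[\ell'>\ell]$ lie in $\mathcal T_{d-1}$.

A chamber is a finite intersection of half-spaces, so its indicator lies in $\mathcal T_d$. ∎
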